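\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ent}{Ent}

\title{Near-Optimal Tagging:\\ An Approximation Scheme for Markov Chain Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

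\maketitle

\begin{abstract}
The tags attached to an item determine how browsing users can find it, and an item
typically receives only a few tags out of a very large vocabulary. Rosenfeld and
Globerson modeled the choice of tags as an optimization problem over Markov chains:
link $k$ states to a new state so that a random walk is as likely as possible to reach it.
They proved that the problem is NP-hard and that the greedy algorithm gives a
$(1-\frac1e)$-approximation.

We improve the ratio to $1-\delta$, for any $\delta>0$, with a deterministic algorithm
whose running time is $(k/\delta)^{O(k)}$ times a fixed polynomial in the input size.
The result holds for every chain in the original model, with no assumption on
reversibility, degrees or the length of the walk, and it allows an additional budget on
the total cost of the tags. Under the Exponential Time Hypothesis, the exponent $O(k)$
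cannot be replaced by $o(k)$.

Under Gap-ETH no such scheme exists for general coverage functions, so our proof
relies on more than submodularity. Its main step is an entropy argument showing
that, near any given state, a group of interacting states can affect the rest of the chain
in only a small number of essentially different ways.
\end{abstract}


\section{Introduction}
\label{sec:intro}

Users of media and bookmarking sites often move from an item to one of its tags, and from
that tag to another item. Whoever uploads a new item can therefore influence its traffic
through the choice of tags. The value of a tag depends on which others are chosen with it,
since two tags visited by the same users attract little more traffic together than either
does alone.

Rosenfeld and Globerson \cite{rg16} formalized this as the \emph{optimal tagging}
problem. Browsing is a Markov chain on $n$ states, selecting a state diverts some of its
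outgoing probability to the new item, and the goal is to select $k$ states that maximize the
probability of reaching the item. Their main result is that this objective is monotone and
submodular. The greedy algorithm thus attains a $1-\frac1e\approx 0.632$ fraction of the
optimum \cite{nwf78}, while exact optimization is NP-hard.

In tagging, $k$ is small and $n$ is large. Trying all $n^k$ subsets is out of the question,
but it is reasonable to ask what can be achieved in time that is exponential only in $k$, and
is a fixed polynomial in $n$. Submodularity offers nothing further here. Even for maximum
coverage, algorithms of this kind cannot beat $1-\frac1e$ by a constant unless the Gap
Exponential Time Hypothesis (Gap-ETH) fails \cite{cgkll19,man20}.

In this paper we show that Markov chains are easier. For every $\delta\in(0,\frac12]$ we obtain a
$(1-\delta)$-approximation in time $(k/\delta)^{O(k)}N^{O(1)}$, where $N$ is the length of the
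input. In particular, the problem has a polynomial-time approximation scheme when
$k=O(\log n/\log\log n)$. We make no claim of a better polynomial-time ratio for
unrestricted $k$.

The difficulty is that a long walk visits many states, so one state may overlap heavily with
almost all others. We handle this by stopping the walk at a rate $\lambda$, and gradually
lowering $\lambda$ to zero. When $\lambda$ is large, no two states interact. As it decreases,
the $k$ states of an optimal solution merge into larger and larger groups. While a group is
still separate from the others, it affects them essentially only through the places where walks
leaving it, forward or backward in time, are stopped. We prove that near any given state there
are few possibilities for these stopping distributions, up to a small error. This lets us
rebuild a near-optimal solution one merge at a time, from a small table of representative
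groups.

In \secref{sec:problem} we state the main theorem and express the objective as a capacity.
In \secref{sec:hardness} we show that the exponent in the running time must be linear in $k$.
In \secref{sec:structure} we prove the two properties behind the algorithm: similar groups can
be exchanged, and there are few dissimilar groups. \secref{sec:optimization} gives the
algorithm and its analysis. We return to tagging systems in \secref{sec:tagging} and conclude in
\secref{sec:conclusions}.


\section{Related Work}
\label{sec:related}

The closest work is \cite{rg16}, whose model we use. Choosing states to be hit by a random walk
has also been studied as flow interception \cite{bkx95}, as interdiction of a Markovian evader
\cite{ghp09,jg11}, and as random-walk domination \cite{lyhc13,apm26}. To our knowledge, the
best ratio previously known for general chains, short of exhaustive search, is the greedy one.

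Approximation schemes parameterized by $k$ are known for several restricted coverage
problems. Marx \cite{marx08} gave one for maximum $k$-vertex cover, and a running time of
$(1/\delta)^{O(k)}N^{O(1)}$ is now known for that problem \cite{sf17,man19}. There are also
schemes when each element lies in a bounded number of sets \cite{sf17}, when the incidence
graph excludes a fixed biclique \cite{jain23}, and when the VC-dimension is bounded
\cite{bkl12,bcm26}. Our objective is a coverage function whose elements are trajectories.
For short walks the bounded-frequency method is the natural one and is much simpler than ours,
but its running time grows like the $k$-th power of the walk length. General chains satisfy none of
these restrictions. For example, a walk can pass $n$ states in order and visit each
independently with probability $\frac12$. Every subset is then the visited set of some trajectory,
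and the VC-dimension is $\lfloor\log_2 n\rfloor$.

We use several known ideas. Capacities and equilibrium measures are classical; see
\cite{gl14} for the non-reversible case. Rescaling a chain so that its matrix is dominant in
both rows and columns is the Eulerian scaling used in directed Laplacian solvers
\cite{ckppsv16}. Bounding the movement of a posterior distribution through entropy and Pinsker's
inequality \cite{ct06} is a standard device, and Lemma~\ref{lem:carve} is the ball-growing
argument of Awerbuch \cite{awe85}. Our rule for avoiding collisions is a metric version of
Monien's branching for representative families \cite{mon85}. Maintaining connected partial
solutions along a sequence of graphs is in the spirit of algorithms for bounded twin-width
\cite{bgktw21}. Our contributions are the packing bound for arbitrary chains
(Theorem~\ref{thm:routes}) and the scheme built on it.


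\section{Problem Formulation}
\label{sec:problem}

The chain has states $[n]\cup\{\sigma\}$, where $\sigma$ is absorbing and represents the new item.
We assume $n\ge2$ and $1\le k\le n$. The initial distribution $\pi$ is supported on $[n]$, since
initial mass on $\sigma$ only adds a non-negative constant to the objective. Each $i\in[n]$ has
two rows of transition probabilities. It uses $(q_{ij})_j$ if it is selected and $(\bar q_{ij})_j$
otherwise. As in \cite{rg16},
\begin{equation}
\bar q_{i\sigma}=0 \qquad\text{and}\qquad q_{ij}\le\bar q_{ij}\qquad\text{for all } i,j\in[n].
\label{eq:assumption}
\end{equation}
Let $f(S)$ be the probability of reaching $\sigma$ when $S\subseteq[n]$ is selected.
We also allow costs $c_i\ge0$ and a budget $C\ge0$. A set is \emph{feasible} if $|S|\le k$ and
$\sum_{i\in S}c_i\le C$, and $\OPT$ is the maximum of $f$ over feasible sets. The problem of
\cite{rg16} is the case of zero costs. All numbers are rational, and $N$ is the bit length of the
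input. Our main result is the following.

\begin{theorem}
\label{thm:main}
There is a deterministic algorithm that, given any instance satisfying \eqref{eq:assumption} and
any $\delta\in(0,\frac12]$, returns a feasible set $S$ with $f(S)\ge(1-\delta)\OPT$ in time
$(k/\delta)^{O(k)}N^{O(1)}$. The constants in both exponents are absolute.
\end{theorem}

Throughout the proof we use the parameters
\begin{equation}
K=\lceil 4k/\delta\rceil,\qquad \eta=\frac{1}{2kK^2}.
\label{eq:params}
\end{equation}

We first replace the two transition matrices by a single chain. A state with $q_{i\sigma}=0$ has
two identical rows, and a state with $c_i>C$ cannot be selected. These states keep the row
$\bar q$. For every other state $i$ we add a \emph{gate} $i^*$. From $i$, the walk moves to
$j\in[n]$ with probability $q_{ij}$ and to $i^*$ with probability $q_{i\sigma}$. From $i^*$, it moves
to $j$ with probability $(\bar q_{ij}-q_{ij})/q_{i\sigma}$, which is a distribution by
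\eqref{eq:assumption}. Identifying the gates of $S$ with $\sigma$, and skipping over the other
gates, gives back the original chain with $S$ selected. Hence $f(S)$ is the probability of visiting
a gate of $S$, and from now on we select gates.

A walk that enters a recurrent class visits all of it and never leaves. We replace each such
class by a single state, after which the walk ends. If the class contains gates, the new state
stands for a cheapest one. This preserves $\OPT$ and the value of every set of remaining gates,
and the walk now ends with probability one.

Let $F\le\OPT$ be the largest value of a single gate. If there are no gates or $F=0$, the empty
set is optimal. Otherwise let $V$ be the set of gates $v$ with $f(\{v\})\ge F/K$, so that $|V|\le n$.
Let $S^*$ be a best feasible subset of $V$. By a union bound,
\begin{equation}
f(S^*)\ge\OPT-kF/K\ge(1-\delta/4)\OPT,\qquad\text{and also}\qquad f(S^*)\ge F.
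\label{eq:discard}
\end{equation}
Now observe the walk only when it is in $V$. This gives a substochastic transition matrix $P$
and an initial sub-probability vector $\pi'$, both computable by solving linear equations. The
expected numbers of visits are $g^\top=\pi'^\top(I-P)^{-1}$, and they are positive. Define
\begin{equation}
L=\frac KF\,\diag(g)\,(I-P),\qquad G=L^{-1}.
\label{eq:L}
\end{equation}

Call a matrix \emph{doubly dominant} if it is nonsingular, its off-diagonal entries are non-positive,
and all its row and column sums are non-negative. The matrix $L$ is doubly dominant, with column
sums $(K/F)\pi'$. Any doubly dominant $A$ has a positive diagonal part $D$, and can be written as
$A=D(I-P_A)$ with $P_A$ substochastic. Since $1$ is not an eigenvalue of $P_A$, the
Perron--Frobenius theorem shows that its spectral radius is below one. Thus
$A^{-1}=\sum_{s\ge0}P_A^sD^{-1}\ge0$, and the walk with transitions $P_A$, which we call the
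\emph{$A$-walk}, ends with probability one. Let $\phi_Y(u)$ be the probability that the $A$-walk from
$u$ visits $Y$, counting time zero. The \emph{capacity} of $Y$ is
\begin{equation}
\capa_A(Y)=\one^\top A\phi_Y=\sum_u\kappa_u\,\phi_Y(u),\qquad\text{where }\kappa=A^\top\one\ge0.
\label{eq:cap}
\end{equation}
Capacity is monotone and subadditive in $Y$. We also need the following standard facts.

\begin{lemma}
\label{lem:cap}
Let $A$ be doubly dominant, $H=A^{-1}$, and $Y\ne\emptyset$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The vector $z_Y=A\phi_Y$ is non-negative and supported on $Y$. It satisfies $Hz_Y=1$ on $Y$
and $\|z_Y\|_1=\capa_A(Y)$.
\item $\capa_A(Y)=\capa_{A^\top}(Y)$.
\item If $z\ge0$ is supported on $Y$ and $Hz\le h$ on $Y$, then $\|z\|_1\le h\capa_A(Y)$.
\item For all $u,v$ we have $\capa_A(\{v\})=1/H(v,v)$ and $\phi_{\{v\}}(u)=H(u,v)/H(v,v)$. Moreover,
$H(u,v)\le\min\{H(u,u),H(v,v)\}$.
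\end{enumerate}
\end{lemma}

\begin{proof}
Outside $Y$ we have $\phi_Y=P_A\phi_Y$, and on $Y$ we have $\phi_Y=1\ge P_A\phi_Y$. This gives (a).
Let $z'_Y$ be the corresponding vector for $A^\top$, so that $z_Y'^\top H=1$ on $Y$. Then
$z_Y'^\top Hz_Y$ equals both $\|z_Y\|_1$ and $\|z'_Y\|_1$, which gives (b). For (c),
$\|z\|_1=z_Y'^\top Hz\le h\|z'_Y\|_1$. For (d), part (a) gives
$\phi_{\{v\}}=\capa_A(\{v\})H(\cdot,v)$. Evaluating at $v$ gives both identities. The inequality
follows from $\phi_{\{v\}}\le1$, applied to $A$ and to $A^\top$.
\end{proof}

The $L$-walk is the walk $P$ with its self-loops skipped. Therefore
\begin{equation}
\capa_L(S)=\frac KF f(S),\qquad \frac1K\le G(v,v)\le1,\qquad 0\le G(u,v)\le1
\label{eq:normalized}
\end{equation}
for all $S\subseteq V$ and $u,v\in V$. By Lemma~\ref{lem:cap}(c), it suffices to find a vector $z\ge0$
with feasible support and large total weight, such that $Gz$ is not much larger than $1$ on that
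support.


\section{W[1]-Hardness}
\label{sec:hardness}

We first show that the form of the running time is necessary. Deciding whether an
$m$-vertex graph has an independent set of size $k$ is W[1]-hard \cite{df95}. Under the Exponential
Time Hypothesis (ETH), it cannot be done in time $\psi(k)m^{o(k)}$ for any computable $\psi$
\cite{chkx06}. We reduce from this problem, using a variant of the vertex cover construction in
\cite{rg16}.

\begin{theorem}
\label{thm:hard}
Let $\psi$ be computable. Even with zero costs, no algorithm that takes $\delta$ as input computes a
$(1-\delta)$-approximation in time $\psi(k)(N/\delta)^{O(1)}$ unless $\mathrm{FPT}=\mathrm{W}[1]$, or in
time $\psi(k)(N/\delta)^{o(k)}$ unless ETH fails.
\end{theorem}

\begin{proof}
Given a graph with $m\ge k$ vertices, put $\theta=1/(2m^3)$. The states are the vertices and two
absorbing states $\varnothing$ and $\sigma$. Selecting $\varnothing$ has no effect. A selected vertex moves
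to $\sigma$. An unselected vertex moves to each neighbor with probability $\theta$, and otherwise to
$\varnothing$. Set $\pi_v=(1-\theta\deg(v))/\zeta$, where $\zeta$ normalizes the sum to one.

In the chain with nothing selected, each vertex has $1/\zeta$ expected visits, because this constant
vector solves $g_v=\pi_v+\theta\sum_{u\sim v}g_u$. Splitting according to the last visit to a vertex set
$S$ in this chain gives
\[
\zeta f(S)=\sum_{v\in S}\prob[\text{the walk from $v$ never returns to $S$}].
\]
If $S$ is independent and $|S|=k$, a return takes at least two steps, so
$\zeta f(S)\ge k-k(\theta m)^2\ge k-\theta/2$. Any other set of at most $k$ vertices has
$\zeta f(S)\le k-\theta$. For $\delta=\theta/(4m)$ we have $(1-\delta)(k-\theta/2)>k-\theta$. Hence a
$(1-\delta)$-approximation finds an independent set of size $k$ whenever there is one. Both $N$ and
$1/\delta$ are polynomial in $m$.
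\end{proof}


\section{Proof of the Exchange and Packing Properties}
\label{sec:structure}

Let $T=n/\eta^2$, which is an integer. For each \emph{scale} $t=0,\dots,T$ we define
\[
\lambda_t=t\eta/n,\qquad L_t=L+\lambda_tI,\qquad G_t=L_t^{-1},\qquad \capa_t=\capa_{L_t}.
\]
Each $L_t$ is doubly dominant, and $G_0=G$. The resolvent identity reads
\begin{equation}
G_s-G_t=(\lambda_t-\lambda_s)G_tG_s=(\lambda_t-\lambda_s)G_sG_t .
\label{eq:resolvent}
\end{equation}
It shows that the entries of $G_t$ are non-increasing in $t$, and so lie in $[0,1]$. Also,
$L_t\one\ge\lambda_t\one$ implies $\lambda_tG_t\one\le\one$. Hence, entrywise,
\begin{equation}
0\le G_t-G_{t+1}\le\eta,\qquad G_T\le\eta .
\label{eq:steps}
\end{equation}

For $t\ge1$, let $\Gamma_t$ be the undirected graph on $V$ in which $u\ne v$ are adjacent if
$G_t(u,v)>\eta$ or $G_t(v,u)>\eta$. Let $\Gamma_0$ be the complete graph. Then
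$\Gamma_0\supseteq\Gamma_1\supseteq\dots\supseteq\Gamma_T$, and $\Gamma_T$ has no edges. We write $\dist_t$
for distance in $\Gamma_t$. The distance between two sets is the least distance between their members,
and is infinite if one of them is empty.

The forward and backward \emph{signatures} of a state $u$ are the vectors
\[
\alpha_t(u)=\lambda_tG_t(u,\cdot),\qquad \beta_t(u)=\lambda_tG_t(\cdot,u).
\]
We compare them using the pseudometric
\[
\Delta_t(u,v)=\max\big\{\|\alpha_t(u)-\alpha_t(v)\|_1,\ \|\beta_t(u)-\beta_t(v)\|_1\big\}.
\]
Note that $\Delta_0$ is identically zero.

\subsection{Exchange}
\label{subsec:exchange}

A \emph{piece} $x$ of size $j\in[k]$ is a list of distinct states $u_1,\dots,u_j\in V$ with integer weights
$x(u_i)\in[K]$. We also view $x$ as a vector on $V$ and, when measuring distances, as a set of states.
Disjoint pieces of total size at most $k$ are added by concatenating their lists. The \emph{mass} of $x$
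is $\|x\|_1\le kK$, its \emph{cost} is the total cost of its states, and its \emph{height} is
\[
h(x)=\max_{i\le j}\,(Gx)(u_i).
\]
The \emph{profile} of $x$ is the list of pairs $\big(x(u_i),\lfloor(Gx)(u_i)/\eta\rfloor\big)$ for $i\le j$.
Two pieces $x,x'$ with states $u_i,u'_i$ are \emph{$t$-similar} if they have the same profile and
$\Delta_t(u_i,u'_i)\le\eta$ for all $i$. In particular, they have the same size and mass. The next theorem
says that a piece can be replaced by a similar one, provided the replacement does not touch the rest
of the solution.

\begin{theorem}
\label{thm:exchange}
Let $0\le t<T$ and let $x,x'$ be $t$-similar. Let $y$ be empty or a piece disjoint from $x$, with $x+y$
of size at most $k$. If $\dist_{t+1}(x',y)\ge2$, then
\[
h(x'+y)\le h(x+y)+4kK\eta .
\]
\end{theorem}

\begin{proof}
\eqref{eq:resolvent} with $s=0$ gives, for all $u,w\in V$,
\[
G(u,w)=G_t(u,w)+\inner{\alpha_t(u),G(\cdot,w)},\qquad
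G(w,u)=G_t(w,u)+\inner{\beta_t(u),G(w,\cdot)} .
\]
Let $w$ be a state of $y$. It is distinct from $u'_i$ and not adjacent to it in $\Gamma_{t+1}$, so
$G_t(u'_i,w)\le2\eta$ by \eqref{eq:steps}. Since the entries of $G$ lie in $[0,1]$,
\[
G(u'_i,w)\le2\eta+\inner{\alpha_t(u_i),G(\cdot,w)}+\eta\le G(u_i,w)+3\eta .
\]
In the same way $G(w,u'_i)\le G(w,u_i)+3\eta$. The pieces $x$ and $x'$ have equal weights, so
$(Gx')(w)\le(Gx)(w)+3kK\eta$. This proves the required bound at the states of $y$. At $u'_i$ we have
$(Gy)(u'_i)\le(Gy)(u_i)+3kK\eta$, and equality of profiles gives $(Gx')(u'_i)\le(Gx)(u_i)+\eta$.
Adding these two inequalities proves the bound at the states of $x'$.
\end{proof}

\subsection{Packing}
\label{subsec:packing}

The graphs $\Gamma_t$ can have large degrees. However, when sets are measured by capacity,
neighborhoods grow as they do in a graph of bounded degree.

\begin{lemma}
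\label{lem:neighbors}
Let $t\ge1$, and let $\bar Y$ consist of $Y$ and its neighbors in $\Gamma_t$. Then
$\capa_t(\bar Y)\le\frac2\eta\capa_t(Y)$.
\end{lemma}

\begin{proof}
Let $Y'$ consist of $Y$ and all $u$ with $G_t(u,v)>\eta$ for some $v\in Y$. By Lemma~\ref{lem:cap}(d)
and $G_t(v,v)\le1$, the $L_t$-walk from any state of $Y'$ visits $Y$ with probability at least $\eta$.
The strong Markov property gives $\phi_Y\ge\eta\phi_{Y'}$, and so $\capa_t(Y')\le\capa_t(Y)/\eta$ by
\eqref{eq:cap}. Define $Y''$ in the same way using $G_t(v,u)$. The same argument for $L_t^\top$, together
with Lemma~\ref{lem:cap}(b), gives $\capa_t(Y'')\le\capa_t(Y)/\eta$. Finally, $\bar Y=Y'\cup Y''$.
\end{proof}

Next we show that capacity is additive, up to a moderate factor, over sets whose signatures are
separated. Put
\[
\gamma=\frac{\eta}{24k\log_2n},\qquad \Lambda=1+\frac{2\ln(n+1)}{\gamma^2}.
\]

\begin{lemma}
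\label{lem:entropy}
Let $t\ge1$ and $Y_1,\dots,Y_m\subseteq V$. Suppose that $\|\alpha_t(u)-\alpha_t(v)\|_1>\gamma$ whenever
$u\in Y_i$, $v\in Y_{i'}$ and $i\ne i'$. Then
\[
\sum_{i=1}^m\capa_t(Y_i)\le\Lambda\,\capa_t(Y_1\cup\dots\cup Y_m).
\]
The same holds with $\beta_t$ in place of $\alpha_t$.
\end{lemma}

\begin{proof}
The sets are disjoint. Let $Y$ be their union, and let $J$ be the number of them that the $L_t$-walk
visits. By \eqref{eq:cap} and the strong Markov property at the first visit to $Y$,
\[
\sum_i\capa_t(Y_i)=\sum_u\kappa_u\,\expect_u[J]\le\capa_t(Y)\max_{u\in Y}\expect_u[J].
\]
It remains to show that $\expect_u[J]\le\Lambda$ for each $u\in Y$.

At each visit to $v$, the walk ends with probability $(L_t\one)_v/L_t(v,v)\ge\lambda_t/L_t(v,v)$. We
split this event in two, and so give the walk an outcome $Z\in V\cup\{\varnothing\}$. With probability
$\lambda_t/L_t(v,v)$ it ends with $Z=v$, and all other endings have $Z=\varnothing$. Starting from $v$, the
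expected number of visits to $w$ is $G_t(v,w)L_t(w,w)$. Hence
\[
\prob_v[Z=w]=\lambda_tG_t(v,w)\qquad\text{for } w\in V .
\]
Let $\mu_s$ be the conditional distribution of $Z$ given the first $s$ steps of the walk from $u$.
This is a bounded martingale. Whenever the walk is at $v$ at time $s$, the restriction of $\mu_s$ to $V$
is $\alpha_t(v)$.

For $i\ge0$, let $\tau_i$ be the first time at which $i+1$ of the sets have been visited, or the time at
which the walk ends if this never happens. Then $\tau_0=0$, and $\nu_i=\mu_{\tau_i}$ is a martingale by
optional stopping. Write $\Ent$ for entropy with natural logarithms. For $i\ge1$, the martingale
property and Pinsker's inequality give
\[
\expect\big[\Ent(\nu_{i-1})-\Ent(\nu_i)\big]
=\expect\big[\mathrm{KL}(\nu_i\,\|\,\nu_{i-1})\big]
\ge\tfrac12\expect\|\nu_i-\nu_{i-1}\|_1^2
\ge\tfrac12\gamma^2\,\prob_u[J\ge i+1].
\]
The last step holds because, when $J\ge i+1$, the walk is in different sets at times $\tau_{i-1}$ and
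$\tau_i$. Summing over $i$, and using $0\le\Ent\le\ln(n+1)$, we get
$\frac12\gamma^2(\expect_u[J]-1)\le\ln(n+1)$, as required.

For $\beta_t$, apply the same argument to $L_t^\top$ and use Lemma~\ref{lem:cap}(b).
\end{proof}

Separated sets are supplied by ball growing.

\begin{lemma}
\label{lem:carve}
Among any $m$ points in a pseudometric space, at least half can be partitioned into groups of diameter
at most $2\gamma\log_2m$, such that points in different groups are more than $\gamma$ apart.
\end{lemma}

\begin{proof}
Pick a remaining point, and let $B_i$ be the set of remaining points within distance $i\gamma$ of it.
Take the least $i\ge0$ with $|B_{i+1}|\le2|B_i|$. Then $|B_i|\ge2^i$, so $i\le\log_2m$. Make $B_i$ a
group, remove all of $B_{i+1}$, and repeat. At least half of the removed points are in the group, and the
points that remain are more than $\gamma$ away from it.
\end{proof}

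A \emph{route} of length $\ell$ from $a$ is a sequence $r=(r_0,\dots,r_\ell)$ with $r_0=a$, in which
consecutive states are equal or adjacent in $\Gamma_t$. There may be $n^\ell$ routes, but few of them
can have pairwise distinguishable signatures.

\begin{theorem}
\label{thm:routes}
Fix a scale $t$, a state $a$ and a length $\ell\le6k$. Let $\mathcal R$ be a set of routes of length $\ell$
from $a$, such that any two distinct $r,r'\in\mathcal R$ have $\Delta_t(r_i,r'_i)>\eta/2$ for some $i$. Then
\[
|\mathcal R|\le\frac1\eta\left(\frac{8\Lambda^2}{\eta}\right)^{\ell}.
\]
\end{theorem}

\begin{proof}
If $t=0$ or $a$ is isolated in $\Gamma_t$, then $|\mathcal R|\le1$. Otherwise Lemma~\ref{lem:cap}(d)
gives $G_t(a,a)>\eta$, so that $\capa_t(\{a\})<1/\eta$.

For $\mathcal B\subseteq\mathcal R$ write $\mathcal B[i]=\{r_i:r\in\mathcal B\}$. We maintain a collection of
disjoint subsets of $\mathcal R$, called bundles, starting with the single bundle $\mathcal R$. We refine
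the bundles in steps $i=1,\dots,\ell$. Let $\Psi_i$ be the sum of $\capa_t(\mathcal B[i])$ over the bundles
present after step $i$. Thus $\Psi_0<1/\eta$.

At the start of step $i$, Lemma~\ref{lem:neighbors} gives
$\sum_{\mathcal B}\capa_t(\mathcal B[i])\le2\Psi_{i-1}/\eta$. Apply Lemma~\ref{lem:carve} to the routes of
each bundle, under the pseudometric $\|\alpha_t(r_i)-\alpha_t(r'_i)\|_1$, and replace the bundle by the
resulting groups. At least half of the routes survive. By Lemma~\ref{lem:entropy} and monotonicity of
capacity, $\sum_{\mathcal B}\capa_t(\mathcal B[i])$ grows by a factor of at most $\Lambda$. Then do the same
with $\beta_t$. In total, step $i$ keeps at least a quarter of the routes, and
\[
\Psi_i\le\frac{2\Lambda^2}{\eta}\,\Psi_{i-1}.
\]
Since $|\mathcal R|\le n^{6k}$, two routes that share a bundle after step $i$ satisfy
$\Delta_t(r_i,r'_i)\le12k\gamma\log_2n=\eta/2$.

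After step $\ell$, the assumption on $\mathcal R$ therefore forces each bundle to consist of one route.
Every state has $\capa_t(\{v\})=1/G_t(v,v)\ge1$. Hence
$4^{-\ell}|\mathcal R|\le\Psi_\ell\le\eta^{-1}(2\Lambda^2/\eta)^\ell$.
\end{proof}

A piece is \emph{$t$-connected} if joining every two of its states with $\dist_t\le3$ gives a connected
graph. It is \emph{$(t,a)$-local} if it is $t$-connected and contains a state $u$ with $\dist_t(a,u)\le3$.

\begin{corollary}
\label{cor:classes}
There is a number $B=(k\log_2 n/\delta)^{O(1)}$ such that any family of $(t,a)$-local pieces of size $j$
can be partitioned into at most $B^j$ classes of pairwise $t$-similar pieces. The partition can be
computed in time polynomial in $N$, $1/\delta$ and the size of the family.
\end{corollary}

\begin{proof}
Scan the pieces, keeping a leader for each class. A piece joins the first class whose leader has the
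same profile and is within $\eta/2$ of it in $\Delta_t$ at every position. If there is no such class, the
piece becomes the leader of a new one. By the triangle inequality, members of a class are pairwise
$t$-similar.

We count the leaders. For each leader, its states together with $a$ are spanned by a tree with at most
$j$ edges, each joining states with $\dist_t\le3$. A depth-first traversal from $a$ gives a route of
length at most $6j$ through all its states. Repeat the last state to make the length exactly $6j$.
Record the profile of the leader and, for each of its $j$ states, a position of that state on the route.
The number of possible records is at most $\big(K(kK/\eta+1)(6k+1)\big)^j$.

Two leaders with the same record are more than $\eta/2$ apart in $\Delta_t$ at some position, and hence
so are their routes. Theorem~\ref{thm:routes} thus bounds the number of leaders with a given record,
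and we may take
\[
B=K\,(kK/\eta+1)\,(6k+1)\,\eta^{-1}\,(8\Lambda^2/\eta)^6 . \qedhere
\]
\end{proof}


\section{Optimization}
\label{sec:optimization}

Algorithm~\ref{algo:scheme} maintains a table $\mathcal T$ of pieces. In each round it builds new pieces
by adding up representatives of the classes from Corollary~\ref{cor:classes}. To use
Theorem~\ref{thm:exchange}, a representative must stay away from the rest of a good solution, which the
algorithm does not know. The procedure \textsc{Grow} therefore guesses whether a proposed
representative collides with that solution. If so, it places a \emph{marker} at the point of collision and
looks for a representative that is far from all markers. We will see that $k$ markers suffice.

\textsc{Grow} is written nondeterministically, and the algorithm executes all of its runs. The pool
$\mathcal P$ and its classes do not change during a round.

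\begin{algorithm}[t]
\caption{}
\label{algo:scheme}
\begin{algorithmic}[1]
\Function{TagScheme}{$q,\bar q,\pi,c,C,k,\delta$}
  \State Compute $V$, $L$, and all $G_t$ and $\Gamma_t$
  \State $\mathcal T\gets$ all pieces of size one
  \For{each of $k-1$ rounds}
    \State $\mathcal P\gets\mathcal T\cup\{x+y: x,y\in\mathcal T\text{ disjoint, of total size at most }k\}$
    \For{$t\gets0$ to $T-1$}
      \For{$a\in V$ and $j\in[k]$}
        \State Partition the $(t,a)$-local pieces of size $j$ in $\mathcal P$ by Corollary~\ref{cor:classes}
        \State Sort each class by non-decreasing cost
      \EndFor
      \State Add to $\mathcal T$ the outputs of all runs of \Call{Grow}{$t$}
    \EndFor
  \EndFor
  \State \Return the feasible support of a piece in $\mathcal T$ that maximizes $f$
\EndFunction
\Statex
\Function{Grow}{$t$}
  \State $x\gets$ empty, \ $M\gets\emptyset$ \Comment{$M$ is the set of markers}
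  \Loop \Comment{each iteration is a \emph{stage}}
    \State Choose a subset of $M$ and delete it
    \State Choose an anchor $a$: any state of $V$ if $x$ is empty, and otherwise a state of $x$
    \State Choose $1\le j\le k-\mathrm{size}(x)$ and one of the classes $\mathcal C$ for $(t,a,j)$
    \Loop
      \State $x'\gets$ first piece in $\mathcal C$ with $\dist_{t+1}(x',x)\ge2$ and $\dist_{t+1}(x',M)\ge3$
        \label{line:offer}
      \State Choose either to accept $x'$ and leave this loop, or to add one state of $x'$ to $M$
    \EndLoop
    \State $x\gets x+x'$
    \State Choose either to continue or to \Return $x$
  \EndLoop
\EndFunction
\Statex A run aborts if a required choice or piece does not exist, or if it tries to create a $(k+1)$-st marker.
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:time}
Algorithm~\ref{algo:scheme} runs in time $(k/\delta)^{O(k)}N^{O(1)}$.
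\end{lemma}

\begin{proof}
We count the runs of one call to \textsc{Grow}. The sizes chosen in the stages are positive and sum
to at most $k$, which leaves at most $2^k$ possibilities. The anchors can be chosen in at most $nk^k$
ways. By Corollary~\ref{cor:classes}, the classes can be chosen in at most $B^k$ ways. List the markers
in order of creation. Each is specified by the stage that creates it, its position in the current $x'$,
and the stage that deletes it, if any. There are at most $(1+k^2(k+1))^k\le(3k^3)^k$ such lists. These
data determine a run up to the point where it returns or aborts, so there are $O(n(6k^4B)^k)$ runs.
This bound does not depend on the size of $\mathcal P$.

There are at most $kT$ calls, and the table starts with at most $nK$ pieces. The total number of runs and
the size of the table are therefore at most $n^2(k\log_2 n/\delta)^{O(k)}$. The matrices have rational
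entries of bit length polynomial in $N$ and $\log(1/\delta)$, and the pool has at most
$|\mathcal T|^2+|\mathcal T|$ members. Thus the total time is $(k\log_2 n/\delta)^{O(k)}N^{O(1)}$.
Finally, $(\ln n)^d\le d!\,e^{\ln n}\le d^dn$ for every positive integer $d$. Taking $d=O(k)$ removes the
logarithm from the base.
\end{proof}

We turn to the quality of the output. For $0\le t<T$, a \emph{$t$-configuration} is a nonempty
collection of $t$-connected pieces, of total size at most $k$, any two of which satisfy
$\dist_{t+1}\ge4$. A \emph{configuration} is a $t$-configuration for some $t$. Its mass, cost and height
are those of the sum of its pieces.

\begin{theorem}
\label{thm:merge}
Suppose that at the start of a round, $\mathcal T$ contains a configuration with $m\ge2$ pieces. Then for
some $s\ge1$, at the end of the round $\mathcal T$ contains a configuration with $m-s$ pieces, the same
mass, no larger cost, and height larger by at most $4skK\eta$.
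\end{theorem}

\begin{proof}
Let the given pieces form a $t$-configuration. If any two of them satisfy $\dist_t\ge4$, then $t>0$
because $\Gamma_0$ is complete, and they also form a $(t-1)$-configuration. After lowering $t$, we may
therefore assume that some two pieces satisfy $\dist_t\le3$. Their sum $y_1$ is $t$-connected and belongs
to $\mathcal P$. Call $y_1$ and the other $m-2$ pieces \emph{waiting}. All waiting pieces lie in
$\mathcal P$ and are $t$-connected, and any two satisfy $\dist_{t+1}\ge4$.

We describe a run of \textsc{Grow}$(t)$ that replaces one waiting piece in each stage. Between stages it
maintains two conditions:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $x$ is empty or $t$-connected, and $\dist_{t+1}(x,y)\ge2$ for every waiting piece $y$.
\item Every marker $p\in M$ has an \emph{owner}, which is a state $w$ of a waiting piece with
$\dist_{t+1}(p,w)\le1$.
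\end{enumerate}

In the first stage, take $y=y_1$ and let $a$ be any of its states. In a later stage, take a waiting piece
$y$ and a state $a$ of $x$ with $\dist_t(a,y)\le3$. If there is no such pair, the run returns $x$ instead of
starting the stage. The chosen $y$ is $(t,a)$-local. Remove it from the waiting pieces, delete the markers
owned by its states, and choose the class $\mathcal C$ that contains it.

The piece $y$ passes the test in line~\ref{line:offer} throughout this stage. Indeed,
$\dist_{t+1}(y,x)\ge2$ by (i). Also, every marker is within distance $1$ of a piece that is still waiting,
and that piece is at distance at least $4$ from $y$, so $\dist_{t+1}(y,M)\ge3$. Hence $x'$ exists, is
$t$-similar to $y$, and costs no more than $y$.

If a state $p$ of $x'$ and a state $w$ of a waiting piece satisfy $\dist_{t+1}(p,w)\le1$, make $p$ a marker
with owner $w$. The state $w$ cannot already own a marker, since that marker would be within distance
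$2$ of $p$, contrary to the test. A state loses its marker only when its piece stops waiting. So each of
the at most $k$ original states owns at most one marker during the whole run, and the run does not
abort.

Eventually no such $p$ and $w$ exist, and we accept $x'$. Since $x'$ is $(t,a)$-local, the sum $x+x'$ is
$t$-connected, and both conditions are preserved. Moreover, $x'$ satisfies $\dist_{t+1}\ge2$ with respect
to $x$ and to every waiting piece. We can therefore apply Theorem~\ref{thm:exchange} to replace $y$ by
$x'$ in the sum of $x$, $y$ and the waiting pieces. This keeps the size and mass, does not increase the
cost, and increases the height by at most $4kK\eta$.

Suppose the run returns $x$ after $s$ stages. Then $\dist_{t+1}(x,y)\ge\dist_t(x,y)\ge4$ for each of the
$m-1-s$ waiting pieces $y$. These pieces were already in $\mathcal T$, and together with $x$ they form the
required $t$-configuration.
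\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:time} gives the running time. Let $z^*$ be the vector of Lemma~\ref{lem:cap}(a) for
$A=L$ and $Y=S^*$. Since $Gz^*=1$ on $S^*$, \eqref{eq:normalized} gives $z^*(u)\le1/G(u,u)\le K$.
By Eqs.~(\ref{eq:discard}) and~(\ref{eq:normalized}), $\|z^*\|_1=\capa_L(S^*)\ge K$. Round every
entry of $z^*$ down to an integer. The result is a piece $z$ with feasible support, $h(z)\le1$, and
\[
\|z\|_1\ge\capa_L(S^*)-k\ge(1-\delta/4)\capa_L(S^*).
\]

As $\Gamma_T$ has no edges, the individual weighted states of $z$ form a $(T-1)$-configuration, which is
contained in the initial table. Apply Theorem~\ref{thm:merge} in successive rounds until one piece
remains. This takes at most $k-1$ rounds, and the values of $s$ sum to at most $k-1$. Pieces are never
removed from the table. So the final table contains a piece $z'$ with feasible support $S'$, with
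$\|z'\|_1=\|z\|_1$, and with
\[
h(z')\le1+4k^2K\eta=1+2k/K\le1+\delta/2 .
\]
Lemma~\ref{lem:cap}(c) gives $\capa_L(S')\ge\|z\|_1/(1+\delta/2)$. By Eqs.~(\ref{eq:normalized})
and~(\ref{eq:discard}),
\[
f(S')\ge\frac{1-\delta/4}{1+\delta/2}\,f(S^*)\ge\frac{(1-\delta/4)^2}{1+\delta/2}\,\OPT\ge(1-\delta)\OPT .
\]
The algorithm returns a feasible set that is at least as good as $S'$.
\end{proof}


\section{Optimal Tagging}
\label{sec:tagging}

In the tagging model of \cite{rg16}, the states are items, tags and an absorbing state $\varnothing$.
A user alternates between tags and items, and leaves from item $i$ to $\varnothing$ with probability
$\epsilon_i$. Assigning a tag to the new item $\sigma$ creates a transition from that tag to $\sigma$, at the
expense of the tag's other items. Only tags can be selected. We express this by setting
$q_{ij}=\bar q_{ij}$ for every state $i$ that is not a tag, so that these states receive no gate.

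Some systems also limit the total number of characters in the tags. This is captured by letting
$c_i$ be the length of tag $i$. Theorem~\ref{thm:main} then gives the following.

\begin{corollary}
For any leaving probabilities $\epsilon_i\ge0$, optimal tagging with at most $k$ tags and at most $C$
characters has a deterministic $(1-\delta)$-approximation in time $(k/\delta)^{O(k)}N^{O(1)}$. Both limits
are respected. For fixed $\delta$ and $k=O(\log n/\log\log n)$, the running time is polynomial.
\end{corollary}

The leaving probabilities enter the running time only through their bit length. The guarantee thus
holds even if browsing sessions are exponentially long. Since the proof does not use bipartiteness, it
also covers direct links between items and any click model that satisfies \eqref{eq:assumption}.


\section{Conclusions}
\label{sec:conclusions}

We showed that the Markov chain optimization problem of Rosenfeld and Globerson can be approximated
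within $1-\delta$ in time $(k/\delta)^{O(k)}N^{O(1)}$, and that under ETH the exponent must be linear in
$k$. Under Gap-ETH, this separates the problem from maximum coverage, although the greedy algorithm has the
same guarantee for both. The separation comes from the Markov property: the distribution of the place
where a walk stops is a martingale determined by the current state, and it cannot change substantially
many times.

The result is a theoretical one. The constants in the exponents are large, and we have not implemented
the algorithm. It would be interesting to know whether the factor $k^{O(k)}$ can be removed, as it can
for maximum $k$-vertex cover. This would extend the polynomial-time scheme to $k=O(\log n)$.

\end{document}
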